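\documentclass[lettersize]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[ruled]{algorithm}
\usepackage{enumitem}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Whole-Sequence Convergence for Column $\ell_{2,0}$-Regularized Nonnegative Matrix Factorization via Objective Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A column $\ell_{2,0}$ penalty lets nonnegative matrix factorization choose its own number of components, at the price of a discontinuous objective. He and Gu proposed three solvers for this model and showed that their iterates have finite length and converge to critical points. Their proof builds a subgradient for each solver, carries it through rescaling and inner least-squares steps, and applies the nonsmooth Kurdyka--\L{}ojasiewicz theory. We give one short proof for all three solvers, under the same parameter conditions, that estimates no subgradient. Each block update is compared with a multiplicative perturbation of the current factor. The perturbation has the same zero pattern as the factor, so the penalty cancels and the constraints hold automatically. The only nonelementary input is \L{}ojasiewicz's classical gradient inequality for one polynomial. The argument also lets the active-set solver use any inner method that does not increase its objective. The abstract convergence theorem of He and Gu follows from the same summation step.
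\end{abstract}

\begin{IEEEkeywords}
column sparsity, global convergence, \L{}ojasiewicz inequality, nonnegative matrix factorization, scale balancing
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{G}{iven} a data matrix $X\in\mathbb{R}_+^{n\times m}$, nonnegative matrix factorization (NMF) seeks $U\in\mathbb{R}_+^{n\times r}$ and $V\in\mathbb{R}_+^{m\times r}$ with $UV^\top$ close to $X$. When $r$ is only an upper bound on the number of components, the surplus can be removed by charging for every nonzero column. Building on the low-rank recovery model of Tao, Qian, and Pan \cite{tao}, He and Gu \cite{hegu} minimize
\begin{multline}\label{eq:model}
\frac12\|X-UV^\top\|_F^2+\frac\mu2\big(\|U\|_F^2+\|V\|_F^2\big)\\
+\lambda\big(\|U\|_{2,0}+\|V\|_{2,0}\big)
\end{multline}
over $U,V\ge0$, where $\lambda,\mu>0$. They propose inertial proximal alternating linearized minimization (iPALM), a scale-balanced version (S-iPALM), and a proximal active-set method (PASM). Their main theoretical result is that all three sequences have finite length and converge to critical points. It consists of an abstract theorem \cite[Theorem~2]{hegu} and three verifications of its hypotheses.

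Convergence results of this kind are usually proved by the method of \cite{abs,bst}. One establishes sufficient decrease, bounds a subgradient at each new iterate, checks continuity of the objective along subsequences, and invokes the Kurdyka--\L{}ojasiewicz (KL) property of nonsmooth semialgebraic functions \cite{bdls}. Inertial block methods are treated in this way in \cite{pock,titan,tao}. Hierarchical alternating least squares (HALS), the inner solver of PASM, is analyzed in \cite{hou}. Factor balancing is studied in \cite{cohen}, and a recent method controls scales through an added potential, again with a subgradient bound and the KL property \cite{yang}. For \eqref{eq:model}, the subgradient bound is the laborious part, because the proximal step certifies a point that HALS and balancing then move. The full argument in \cite{hegu} uses Propositions~1, 6, and 7, Lemmas~1--6, and Theorem~2 of that paper.

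We measure stationarity before the step, using objective values. If $W$ is the current factor and $G$ its block gradient, then $W-tW\odot G$ is nonnegative and has the same zero entries as $W$ for small $t>0$. The proximal step must do nearly as well as this competitor, so the decrease of the objective controls $\|\sqrt W\odot G\|_F^2$. Later operations that lower the objective only improve this bound. Moreover, $2\sqrt W\odot G$ is the ordinary gradient of the smooth part of \eqref{eq:model} with respect to $\sqrt W$. The classical \L{}ojasiewicz inequality \cite{loj} therefore suffices.

Several ingredients are known. The closest work is that of Chen and So \cite{chenso}, extended in \cite{chenfanso}. They use the same scaled gradient and the same square substitution for the entropic Bregman gradient method, whose steps are multiplicative and whose objective is continuous on its domain. Our competitor resembles their step and the update of Lee and Seung \cite{leeseung}, but it is never computed. Bounding the gradient at the current iterate by the decrease goes back at least to \cite{absil}. Finite identification of the support is used for related thresholding methods in \cite{tao,brito}, in the latter together with the smooth gradient inequality. What we add is the use of the multiplicative competitor in place of the subgradient analysis of a discontinuous proximal method.

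This paper contributes the following.
\begin{enumerate}
\item \textbf{One proof for three algorithms:} Theorem~\ref{thm:main} gives finite length and convergence to a critical point on the full parameter ranges of \cite{hegu}. It uses no subdifferential formula, subgradient bound, HALS estimate, or nonsmooth KL theorem, and it assumes no result of \cite{hegu}.
\item \textbf{Arbitrary inner solvers:} For PASM, the inner solver only has to avoid increasing its objective.
\item \textbf{The abstract theorem:} The summation lemma used for Theorem~\ref{thm:main} also yields \cite[Theorem~2]{hegu} for general KL functions. This part is a trimmed form of the standard argument; the main saving lies in the first item.
\end{enumerate}

Section~II fixes the definitions and the algorithms. Section~III records two elementary properties of an iteration, Section~IV states the convergence results, and Section~V concludes. All proofs are in the appendices.

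{\bf Notation:} From now on, $\|\cdot\|$ is the Frobenius or Euclidean norm, also for pairs $Z=(U,V)$, and $\|\cdot\|_2$ is the spectral norm. The $i$th column of $W$ is $W_i$, and $J(W)=\{i:W_i\ne0\}$, so that $\|W\|_{2,0}=|J(W)|$. Inequalities, square roots, and the product $\odot$ act entrywise. Constants implied by $O(\cdot)$ do not depend on the iteration index $k$.

\section{Preliminaries}

Let $g(W)=\lambda|J(W)|$ if $W\ge0$, and $g(W)=+\infty$ otherwise. This function is lower semicontinuous. Problem \eqref{eq:model} is the minimization of $\Psi$, where
\begin{align*}
F(Z)&:=\tfrac12\|X-UV^\top\|^2+\tfrac\mu2\|Z\|^2,\\
\Psi(Z)&:=F(Z)+g(U)+g(V)\ \ge\ \tfrac\mu2\|Z\|^2.
\end{align*}
The function $F(\cdot,V)$ is quadratic, and the eigenvalues of its Hessian lie between $\mu$ and $\tau_V:=\|V^\top V\|_2+\mu$. The same holds for $F(U,\cdot)$ with $\tau_U$.

\noindent\textbf{Critical Points.}
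We write $\widehat\partial\psi\subseteq\partial\psi$ for the regular and limiting subdifferentials \cite[Definition~8.3]{rw}, and call $\bar x$ critical if $0\in\partial\psi(\bar x)$. By definition, $0\in\widehat\partial\psi(\bar x)$ means that $\psi(x)\ge\psi(\bar x)+o(\|x-\bar x\|)$.

\noindent\textbf{\L{}ojasiewicz Inequality.}
If $P$ is a real polynomial and $\bar y$ is any point, there are $C>0$ and $\theta\in[\frac12,1)$ such that
\begin{equation}\label{eq:loj}
|P(y)-P(\bar y)|^\theta\le C\|\nabla P(y)\|
\end{equation}
for all $y$ in a neighborhood of $\bar y$ \cite{loj}; see also \cite{absil}.

\noindent\textbf{Scale Balancing.}
The map $\mathcal B$ rescales $U_i$ and $V_i$ by nonnegative factors to the common norm $\sqrt{\|U_i\|\|V_i\|}$, for every $i$. In particular, both columns become zero if one of them is zero. A pair is \emph{balanced} if $\|U_i\|=\|V_i\|$ for all $i$.

\noindent\textbf{The Three Algorithms.}
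Algorithm~\ref{alg} writes Algorithms~1--3 of \cite{hegu} in a common form. In \cite{hegu}, PASM obtains $\hat W$ by running HALS from $W^+$ on the columns in $J(W^+)$. Each HALS step minimizes $f$ over one nonnegative column. Hence \eqref{eq:inner} holds after any number of sweeps, and it also holds for the exact solution of the restricted problem.

\begin{algorithm}[!t]
\caption{\label{alg}{\bf iPALM, S-iPALM, and PASM}}
\textbf{Initialization:} Take $Z^{-1}=Z^0\ge0$ and $0<\alpha_1\le\alpha_2$.\\
\textbf{for} $k=0,1,\dots$, with $\beta_k\ge0$ ($\beta_k=0$ in PASM), \textbf{do}
\begin{itemize}[leftmargin=*,nosep]
\item[\bf 1.] \textbf{Update $U$:} Put $W=U^k$, $\widetilde W=U^k+\beta_k(U^k-U^{k-1})$, $f=F(\cdot,V^k)$, and $L=\tau_{V^k}$. Pick $\alpha\in[\alpha_1,\alpha_2]$, put $\gamma=L+\alpha$, and take any $W^+$ in
\begin{equation}\label{eq:prox}
\argmin_Y\Big\{\langle\nabla f(\widetilde W),Y\rangle+\frac\gamma2\|Y-\widetilde W\|^2+g(Y)\Big\}.
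\end{equation}
In iPALM and S-iPALM, let $\hat W=W^+$. In PASM, let $\hat W$ be any matrix with
\begin{equation}\label{eq:inner}
\hat W\ge0,\quad J(\hat W)\subseteq J(W^+),\quad f(\hat W)\le f(W^+).
\end{equation}
Set $\hat U^{k+1}=\hat W$.
\item[\bf 2.] \textbf{Update $V$:} Obtain $\hat V^{k+1}$ in the same way, with a new choice of $\alpha$, from $W=V^k$, $\widetilde W=V^k+\beta_k(V^k-V^{k-1})$, $f=F(\hat U^{k+1},\cdot)$, and $L=\tau_{\hat U^{k+1}}$.
\item[\bf 3.] \textbf{Balance:} Let $\hat Z^{k+1}=(\hat U^{k+1},\hat V^{k+1})$. Set $Z^{k+1}=\hat Z^{k+1}$ in iPALM, and $Z^{k+1}=\mathcal B(\hat Z^{k+1})$ otherwise.
\end{itemize}
\textbf{end for}
\end{algorithm}

\section{Structural Properties of One Iteration}

Consider either block update, in the notation of Algorithm~\ref{alg}, and let $h=f+g$. The first lemma is a variant of the familiar three-point inequality for proximal gradient steps \cite[Lemma~2.3]{beck}. Decrease, the gradient bound, and criticality will come from different choices of $Y$ in it.

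\begin{lemma}[Comparison Inequalities]\label{lem:compare}
For every $Y$,
\begin{equation}\label{eq:cmp1}
h(W^+)+\frac\alpha2\|W^+-\widetilde W\|^2\le h(Y)+\frac\gamma2\|Y-\widetilde W\|^2.
\end{equation}
If $Y\ge0$ and $J(Y)\subseteq J(W^+)$, then also
\begin{equation}\label{eq:cmp2}
f(W^+)+\frac\gamma2\|Y-W^+\|^2\le f(Y)+\frac{\gamma-\mu}2\|Y-\widetilde W\|^2.
\end{equation}
\end{lemma}

The second lemma condenses the observations on balancing in \cite[Section~IV]{hegu}.

\begin{lemma}[Scale Balancing]\label{lem:balance}
If $\hat Z\ge0$, then $\Psi(\mathcal B(\hat Z))\le\Psi(\hat Z)$. If moreover $Z$ is balanced, then $\|\mathcal B(\hat Z)-Z\|^2\le6\|\hat Z-Z\|^2$.
\end{lemma}

Appendix~\ref{app:lemmas} proves both lemmas. Put
\[
\Psi_k:=\Psi(Z^k),\qquad e_k:=\|\hat Z^{k+1}-Z^k\|,
\]
and let $\delta_U,\delta_V$ be the values of $\delta:=h(W)-h(W^+)$ in the two block updates of iteration $k$. In all three algorithms $h(\hat W)\le h(W^+)$, and in S-iPALM and PASM the pair $Z^k$ is balanced for $k\ge1$. Lemma~\ref{lem:balance} therefore gives, for all three,
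\begin{align}
\Psi_k-\Psi_{k+1}&\ge\delta_U+\delta_V,\label{eq:blocks}\\
\|Z^k-Z^{k-1}\|^2&\le6e_{k-1}^2\qquad(k\ge2).\label{eq:step}
\end{align}

\section{Global Convergence Analysis}

\subsection{Sufficient Decrease and the Scaled Gradient}

Let $\tau:=\sup_k\max(\tau_{V^k},\tau_{\hat U^{k+1}})$ and $\bar\gamma:=\tau+\alpha_2$. The following conditions are those of \cite[Propositions~6 and 7]{hegu}. For iPALM, that paper imposes \eqref{eq:beta} for two values $\rho_1,\rho_2$; either one can serve as $\rho$.

\begin{assumption}\label{ass}
For iPALM and S-iPALM, $\tau<\infty$ and $\beta_k\le\bar\beta$ for all $k$, where
\begin{equation}\label{eq:beta}
\bar\beta^2<\frac{\rho(1-\rho)\alpha_2}{(1-\rho)\tau+\alpha_2}.
\end{equation}
Here $0<\rho<\frac{\alpha_1}{2\alpha_2}$ for iPALM and $0<\rho<\frac{\alpha_1}{6\alpha_2}$ for S-iPALM. For PASM nothing is assumed, and $\bar\beta:=0$.
\end{assumption}

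\begin{proposition}[Sufficient Decrease]\label{prop:decrease}
Under Assumption~\ref{ass}, $\bar\gamma$ is finite, and there are constants $A>B\ge0$ such that, for all large $k$,
\[
\Psi_k-\Psi_{k+1}\ge Ae_k^2-Be_{k-1}^2.
\]
\end{proposition}

As is usual for inertial methods \cite{pock}, we add a multiple of the last squared step to the objective. For large $k$, define $E_k:=\Psi_k+\frac{A+B}2e_{k-1}^2$, and define $R_k\ge0$ by
\begin{equation}\label{eq:R}
R_k^2:=E_k-E_{k+1}\ge\frac{A-B}2\big(e_{k-1}^2+e_k^2\big).
\end{equation}
Since $E_k\ge\frac\mu2\|Z^k\|^2$, the sequence $E_k$ decreases to a limit $E^*$ and $\{Z^k\}$ is bounded. Hence $e_k\to0$, $\{\hat Z^k\}$ is bounded, and $\Psi_k\to E^*$. Defining $R_k$ by the actual decrease is what allows a comparison of objective values to prove the next bound.

\begin{proposition}[Scaled Gradient Bound]\label{prop:gradient}
Under Assumption~\ref{ass}, $\|\sqrt{Z^k}\odot\nabla F(Z^k)\|=O(R_k)$.
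\end{proposition}

Both propositions are proved in Appendix~\ref{app:props}.

\subsection{Convergence of the Three Algorithms}

The next lemma isolates the summation step of \cite{abs,bst}. In this form, it needs no separate treatment of sequences that reach their limiting value in finitely many steps.

\begin{lemma}[Summation]\label{lem:sum}
Let $s_k,R_k\ge0$ with $s_k\to0$, let $a>0$, and let $\omega:(0,\eta)\to(0,\infty)$ be nonincreasing and integrable. Suppose that, for all large $k$, we have $aR_k^2\le s_k-s_{k+1}$, and $\omega(s_k)(R_{k-1}+R_k)\ge1$ whenever $s_k>0$. Then $\sum_kR_k<\infty$.
\end{lemma}

\begin{theorem}[Whole-Sequence Convergence]\label{thm:main}
Let $\{Z^k\}$ be generated by iPALM, S-iPALM, or PASM under Assumption~\ref{ass}. Then $\sum_k\|Z^{k+1}-Z^k\|<\infty$, and the limit $Z^*$ of the sequence satisfies $0\in\widehat\partial\Psi(Z^*)\subseteq\partial\Psi(Z^*)$.
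\end{theorem}

See Appendix~\ref{app:theorems} for the proofs.

\subsection{The Unified Convergence Theorem}

The algorithms no longer require the abstract theorem of \cite{hegu}, but it too follows from Lemma~\ref{lem:sum}. Recall the definition from \cite{bst}. A proper lower semicontinuous function $\psi$ is a KL function if, for each $\bar x$ with $\partial\psi(\bar x)\ne\emptyset$, there are $\eta>0$ and a continuous concave $\varphi$ on $[0,\eta)$, with $\varphi(0)=0$ and a continuous positive derivative on $(0,\eta)$, such that
\[
\varphi'\big(\psi(x)-\psi(\bar x)\big)\dist\big(0,\partial\psi(x)\big)\ge1
\]
for all $x$ near $\bar x$ with $0<\psi(x)-\psi(\bar x)<\eta$. Below, $\Delta z^k$ denotes the forward or the backward difference of a sequence $\{z^k\}$.

\begin{theorem}[He and Gu's Unified Theorem]\label{thm:abstract}
Let $\psi$ be a KL function and $\{x^k\}$ a bounded sequence such that $\psi$ takes the finite value $\psi^*=\lim_k\psi(x^k)$ at every cluster point. Suppose that, for some $a,b,c>0$ and $R_k\ge0$,
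\begin{itemize}
\item[(i)] $\psi(x^k)-\psi(x^{k+1})\ge aR_k^2$;
\item[(ii)] $\|w^{k+1}\|\le b(R_k+R_{k+1})$ for some $w^{k+1}\in\partial\psi(x^{k+1})$;
\item[(iii)] $\|\Delta z^k\|\le cR_k$.
\end{itemize}
Then $\{z^k\}$ has finite length and a limit $z^*$, and every cluster point of $\{x^k\}$ is critical. In particular, $z^*$ is critical if $x^k=z^k$, and $(z^*,z^*)$ is critical if $x^k=(z^k,z^{k-1})$.
\end{theorem}

This is also proved in Appendix~\ref{app:theorems}.

\begin{remark}
The statement in \cite{hegu} says only that $\psi$ is finite and constant on the cluster set. That the constant equals $\lim_k\psi(x^k)$ is used in the proof there and is part of Propositions~6(ii) and 7(ii) of that paper. It cannot be omitted. Indeed, let $\psi(x)=x$ for $x\le0$ and $\psi(x)=1+x^2$ for $x>0$. Then $x^k=z^k=R_k=2^{-k}$ satisfies (i)--(iii), whereas $\partial\psi(0)=[1,\infty)$.
\end{remark}

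\section{Conclusions}

The convergence of iPALM, S-iPALM, and PASM follows from comparing each proximal step with a few explicit competitors. The current factor gives decrease, its multiplicative perturbation gives a gradient bound, and an arbitrary fixed matrix gives criticality in the limit. Balancing and inner iterations need no optimality analysis of their own. As in \cite{hegu}, the inertial parameters are restricted, and the unrestricted Nesterov parameters used in the experiments of that paper are not covered.

\appendices

\section{Proofs of the Structural Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
By \eqref{eq:prox}, $W^+$ minimizes $Q+g$, where
\[
Q(Y)=f(\widetilde W)+\langle\nabla f(\widetilde W),Y-\widetilde W\rangle+\tfrac\gamma2\|Y-\widetilde W\|^2.
\]
The Hessian of $f$ has eigenvalues in $[\mu,\gamma-\alpha]$, so
\[
\tfrac\alpha2\|Y-\widetilde W\|^2\le Q(Y)-f(Y)\le\tfrac{\gamma-\mu}2\|Y-\widetilde W\|^2.
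\]
Inserting these bounds in $(Q+g)(W^+)\le(Q+g)(Y)$ gives \eqref{eq:cmp1}. On the convex set $\{Y\ge0:J(Y)\subseteq J(W^+)\}$ we have $g\le g(W^+)$, so $W^+$ minimizes $Q$ itself there. Strong convexity yields $Q(W^+)+\frac\gamma2\|Y-W^+\|^2\le Q(Y)$ on this set, and the same bounds give \eqref{eq:cmp2}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
Let $u=\|\hat U_i\|$ and $v=\|\hat V_i\|$. Balancing preserves $\hat U_i\hat V_i^\top$, creates no nonzero column, and replaces $u^2+v^2$ by $2uv$. Thus it does not increase $\Psi$. Since $\sqrt{uv}$ lies between $u$ and $v$, and $\|U_i\|=\|V_i\|$, the $i$th column pair moves by at most
\[
|u-v|\le\|\hat U_i-U_i\|+\|\hat V_i-V_i\|.
\]
Squaring and summing gives $\|\mathcal B(\hat Z)-\hat Z\|\le\sqrt2\,\|\hat Z-Z\|$. Now use the triangle inequality and $(1+\sqrt2)^2<6$.
\end{proof}

\section{Proofs of the Decrease and Gradient Bounds}\label{app:props}

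In a block update, write $D=W^+-W$ and $H=\widetilde W-W$. The two values of $\|H\|^2$ in iteration $k$ sum to at most $\bar\beta^2\|Z^k-Z^{k-1}\|^2$.

\begin{proof}[Proof of Proposition~\ref{prop:decrease}]
For the two inertial methods, put $p=\rho\alpha_2$. Condition \eqref{eq:beta} then reads
\[
q:=\bar\beta^2\Big(\tau+\frac{\alpha_2^2}{\alpha_2-p}\Big)<p.
\]

\emph{iPALM.} This case is the computation of \cite{tao,hegu}. Take $Y=W$ in \eqref{eq:cmp1} and complete the square:
\begin{align*}
2\delta&\ge\alpha\|D\|^2-2\alpha\langle D,H\rangle-L\|H\|^2\\
&\ge p\|D\|^2-\Big(L+\frac{\alpha^2}{\alpha-p}\Big)\|H\|^2.
\end{align*}
The function $\alpha^2/(\alpha-p)$ increases for $\alpha\ge2p$, and $\alpha_1>2p$. Since $\|Z^k-Z^{k-1}\|=e_{k-1}$, \eqref{eq:blocks} gives the claim with $A=p/2$ and $B=q/2$.

\emph{S-iPALM.} Suppose that column $i$ vanishes both in $W$ and in the factor held fixed. Then $\widetilde W_i\le0$ and $\nabla f(\widetilde W)_i=\mu\widetilde W_i$. In \eqref{eq:prox}, a nonzero column $Y_i\ge0$ therefore costs
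\[
\tfrac\gamma2\|Y_i\|^2-(\gamma-\mu)\langle\widetilde W_i,Y_i\rangle+\lambda>0
\]
more than the zero column, so $W_i^+=0$. For $k\ge1$ put $J_k=J(U^k)=J(V^k)$. Applying this observation to the two blocks in turn gives $J(\hat U^{k+1})\subseteq J_k$ and $J(\hat V^{k+1})\subseteq J_k$. The intersection of these two sets is $J_{k+1}$. Hence $J_k$ is nonincreasing and eventually constant, and from then on $J(W^+)=J(W)$ in both blocks. Taking $Y=W$ in \eqref{eq:cmp2} now gives
\[
2\delta\ge\alpha_1\|D\|^2-\bar\gamma\|H\|^2.
\]
By \eqref{eq:blocks} and \eqref{eq:step}, we may take $A=\alpha_1/2$ and $B=3\bar\gamma\bar\beta^2$. Indeed, $B\le3q<3p<A$.

\emph{PASM.} Here $\widetilde W=W$, and $Y=W$ in \eqref{eq:cmp1} gives $2\delta\ge\alpha_1\|D\|^2$. Thus no block update or balancing step increases $\Psi$. It follows that $V^k$ and $\hat U^{k+1}$ are bounded, so $\bar\gamma<\infty$. Taking $Y=\hat W$ in \eqref{eq:cmp2} and using \eqref{eq:inner}, we obtain
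\[
\|\hat W-W^+\|\le\kappa\|\hat W-W\|,\qquad\kappa:=\sqrt{1-\mu/\bar\gamma}<1.
\]
Therefore $\|D\|\ge(1-\kappa)\|\hat W-W\|$, and \eqref{eq:blocks} gives the claim with $A=\alpha_1(1-\kappa)^2/2$ and $B=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gradient}]
In a block update, let $G=\nabla f(W)$ and $\sigma=\|\sqrt W\odot G\|$. Since $\{Z^k\}$ and $\{\hat Z^k\}$ are bounded, one constant $M$ bounds the absolute values of the entries of $W$ and $G$ in all updates. Fix $t>0$ with $tM<1$ and $3\bar\gamma Mt\le1$, and put
\[
Y=W-t\,W\odot G.
\]
Then $Y$ is nonnegative and has the same zero entries as $W$, so $g(Y)=g(W)$. Also $\langle G,Y-W\rangle=-t\sigma^2$ and $\|Y-W\|^2\le t^2M\sigma^2$. By \eqref{eq:cmp1},
\begin{align*}
-\delta&\le f(Y)-f(W)+\tfrac{\bar\gamma}2\|Y-W-H\|^2\\
&\le-t\sigma^2+\tfrac{3\bar\gamma}2\|Y-W\|^2+\bar\gamma\|H\|^2\\
&\le-\tfrac t2\sigma^2+\bar\gamma\|H\|^2.
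\end{align*}
Let $\sigma_U,\sigma_V$ be the two values of $\sigma$ in iteration $k$. Adding the two inequalities and using \eqref{eq:blocks} and \eqref{eq:step}, we get
\[
\tfrac t2(\sigma_U^2+\sigma_V^2)\le\Psi_k-\Psi_{k+1}+6\bar\gamma\bar\beta^2e_{k-1}^2.
\]
The right side is $R_k^2+O(e_{k-1}^2+e_k^2)$, which is $O(R_k^2)$ by \eqref{eq:R}. The gradient in $\sigma_U$ is taken at $Z^k$. The one in $\sigma_V$ is taken at $(\hat U^{k+1},V^k)$, within distance $e_k$ of $Z^k$. As $\nabla F$ is Lipschitz on bounded sets,
\[
\|\sqrt{Z^k}\odot\nabla F(Z^k)\|\le\sigma_U+\sigma_V+O(e_k)=O(R_k).\qedhere
\]
\end{proof}

\section{Proofs of the Convergence Theorems}\label{app:theorems}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
Choose $K$ so that the hypotheses hold and $s_k<\eta$ for $k\ge K$. For such $k$,
\[
R_k\le\frac12R_{k-1}+\frac3a\int_{s_{k+1}}^{s_k}\omega(s)\,ds.
\]
This is clear if $R_k\le R_{k-1}/2$. Otherwise $R_k>0$, so $s_k>0$ and $1\le3\omega(s_k)R_k$. Then $R_k\le3\omega(s_k)R_k^2\le\frac3a\omega(s_k)(s_k-s_{k+1})$, and monotonicity of $\omega$ gives the inequality. Summing it yields $\sum_{k=K}^NR_k\le R_{K-1}+\frac6a\int_0^\eta\omega$ for every $N\ge K$.
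\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Finite length.} The sequence $\{Z^k\}$ is bounded and its steps tend to zero by \eqref{eq:step}, so $F(Z^{k+1})-F(Z^k)\to0$. Since $\Psi_k\to E^*$, the successive differences of $\Psi_k-F(Z^k)\in\lambda\mathbb Z$ tend to zero, and this sequence is eventually constant. Thus $F(Z^k)$ has a limit $F^*$, and for large $k$,
\[
s_k:=E_k-E^*=F(Z^k)-F^*+\tfrac{A+B}2e_{k-1}^2.
\]
The polynomial $P(y)=F(y\odot y)$ satisfies
\[
P(\sqrt{Z^k})=F(Z^k),\quad\nabla P(\sqrt{Z^k})=2\sqrt{Z^k}\odot\nabla F(Z^k),
\]
and it equals $F^*$ on the compact cluster set of $\{\sqrt{Z^k}\}$. Cover that set by finitely many open neighborhoods on which \eqref{eq:loj} holds, and let $\theta$ be the largest of their exponents. For large $k$, the point $\sqrt{Z^k}$ lies in one of them and $|F(Z^k)-F^*|\le1$. Proposition~\ref{prop:gradient} then gives $|F(Z^k)-F^*|^\theta=O(R_k)$. Since $2\theta\ge1$ and $e_k\to0$, \eqref{eq:R} also gives $e_{k-1}^{2\theta}=O(R_k)$. Hence $s_k^\theta\le CR_k$ for some $C>0$ and all large $k$. Lemma~\ref{lem:sum}, with $a=\eta=1$ and $\omega(s)=Cs^{-\theta}$, shows that $\sum_kR_k<\infty$. By \eqref{eq:step} and \eqref{eq:R}, $\{Z^k\}$ has finite length and a limit $Z^*=(U^*,V^*)\ge0$.

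\emph{Criticality.} The points $\hat Z^k$ and the extrapolated points also tend to $Z^*$. Fix $Z=(U,V)$. Apply \eqref{eq:cmp1} with $Y=U$ in the first block and $Y=V$ in the second, and use $h(\hat W)\le h(W^+)$. Add the two inequalities and let $k\to\infty$. Lower semicontinuity of $g$ gives
\begin{multline*}
\Psi(Z^*)\le F(U,V^*)+F(U^*,V)-F(Z^*)\\
+g(U)+g(V)+\tfrac{\bar\gamma}2\|Z-Z^*\|^2.
\end{multline*}
By Taylor's formula, the first three terms on the right equal $F(Z)+O(\|Z-Z^*\|^2)$ as $Z\to Z^*$. Thus $\Psi(Z)\ge\Psi(Z^*)-O(\|Z-Z^*\|^2)$, and $0\in\widehat\partial\Psi(Z^*)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:abstract}]
By (i), $s_k:=\psi(x^k)-\psi^*$ decreases to zero and $R_k\to0$. By (ii), $w^k\to0$. At each cluster point $\bar x$ we have $\psi(x^k)\to\psi(\bar x)$, so $0\in\partial\psi(\bar x)$ by the closedness of the limiting subdifferential along such sequences. Cover the compact cluster set by finitely many open KL neighborhoods, with functions $\varphi_j$ on $[0,\eta_j)$. They contain $x^k$ for all large $k$. By (i) and (ii), Lemma~\ref{lem:sum} applies with $0<\eta<\min_j\eta_j$ and $\omega=b\sum_j\varphi_j'$. Hence $\sum_kR_k<\infty$, and (iii) gives finite length.
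\end{proof}

\end{document}
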